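\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{The price of causality in distributionally robust risk evaluation with convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks how much a causality constraint can lower a worst-case expected loss. We prove that every measure in a classic Wasserstein ball is dominated in convex order by a measure in a causal ball of explicit radius. For convex losses, this bounds the ratio of the classic robustness premium to the causal one. The bound depends only on the radius and one central moment of the reference measure, and it is exact for every order of the cost. With the quadratic cost, radius $\varepsilon$, and total variance $V$, it is asymptotic to $3(V/(4\varepsilon))^{1/3}$ as $\varepsilon/V\to0$. Over long horizons, every nondegenerate i.i.d.\ reference with an exponential moment attains this cube-root order. Finitely supported and uniform observations also attain the constant. Isotropic Gaussian observations give $3(V/(16\varepsilon))^{1/3}$, the smallest value in this class.
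\end{abstract}

\section{Introduction}

A decision-maker (DM) who distrusts a reference model can report the largest expected loss over all nearby models. We call the excess over the reference value the robustness premium. For temporal data, the DM must also decide whether perturbations of a path may use its future. A common reason to forbid this is that the premium becomes smaller. This paper determines how much smaller it can become when the loss is convex.

Ambiguity sets defined by optimal transport (OT) have a well-developed duality theory \citep{mek2018,blanchet2019,gao2023}. Causal optimal transport (COT) admits only non-anticipative couplings \citep{lassalle2018,backhoff2017} and is closely related to the nested distance of \citet{pflug2012}. \citet{han2025} studied risk evaluation over causal balls and proved strong duality. \citet{gao2024} and \citet{jiang2024} derived dynamic programming formulas.

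Three kinds of comparison between the OT and COT values are available. First, \citet[Section 3.3]{han2025} showed that they coincide for separable losses and costs; see also \citet{jiang2024}. Han also gave an example, with a cost that compares different dates, in which the causal premium vanishes and the classic one does not. Second, for a fixed smooth loss, both values have first-order expansions at radius zero \citep{bartl2021,bartl2023,jiangobloj2024}. The adapted expansion replaces the gradient by its optional projection. The two slopes can have an arbitrarily large ratio even for convex losses, so the expansions give no uniform comparison. Third, for a cost of order one and an empirical reference, \citet[Theorem 6.3]{mek2018} showed that the classic premium of a convex loss on the whole space is the radius times the Lipschitz constant. Rare deterministic shifts approach this value, and they are causal. We know of no uniform comparison for costs of higher order.

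We make two main contributions. The first is a sharp inequality for arbitrary reference measures. Given an anticipative perturbation, we construct a causal one whose law is larger in convex order. Its cost is explicit, involves no regularity of the conditional kernels, and cannot be improved. The resulting bound on the ratio of premiums compares an adversary who sees the future with one who does not. In this sense, it is an analogue of the prophet inequalities of optimal stopping \citep{hill1992}. For the quadratic cost, the ratio is of order at most $(V/\varepsilon)^{1/3}$ when $\varepsilon\le V$.

The extremal reference measure is degenerate, so one might expect a much smaller ratio in standard models. Our second contribution shows that this is false. Over long horizons, every nondegenerate i.i.d.\ model with an exponential moment comes within a factor $4^{1/3}$ of the general bound. Isotropic Gaussian observations lose exactly this factor. Finitely supported and uniform observations lose nothing, and neither do Gaussian observations truncated at any fixed level.

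The lower bounds use maxima of exponentially many random linear functions. Such maxima appear in source coding \citep{shannon1959}, in the random energy model \citep{derrida1981}, and in the convex sets of nearly maximal Gaussian perimeter of \citet{nazarov2003}. They were suggested to us by superconcentration \citep{chatterjee2014}: their gradients are large, while their fluctuations are small. The work here is to bound what any causal perturbation can gain from them, precisely enough to identify the constants.

Section \ref{sec:form} defines the quantities of interest. Section \ref{sec:general} treats general reference measures, and Section \ref{sec:iid} treats independent observations. Section \ref{sec:conclude} lists open questions. All proofs are in the Appendix.

\section{Problem formulation}\label{sec:form}

A path is $x=(x_1,\ldots,x_T)\in\R^{d\times T}$, and $x_{1:t}=(x_1,\ldots,x_t)$. Except in Section \ref{sec:compact}, the domain is the whole space. Fix a norm $\|\cdot\|$ and an order $q\in[1,\infty)$, and let $c(x,y)=\|x-y\|^q$. We write $|\cdot|$ for the Euclidean norm. The reference measure $\mu$ has a finite moment of order $q$.

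A coupling $(X,Y)$ is \emph{causal} if, for every $t$, $Y_{1:t}$ and $X$ are conditionally independent given $X_{1:t}$. If $X_1,\ldots,X_T$ are independent, causality implies that $X_{t+1}$ is independent of $(X_{1:t},Y_{1:t})$. Let $\cW(\mu,\nu)$ be the infimum of $\E c(X,Y)$ over all couplings with $X\sim\mu$ and $Y\sim\nu$. Let $\cW_c(\mu,\nu)$ be the infimum over causal ones. As in \citet{han2025}, no $q$-th root is taken. For a radius $\varepsilon>0$, the OT and COT values are
\begin{equation*}
J(\varepsilon;f):=\sup_{\cW(\mu,\nu)\le\varepsilon}\int f\,d\nu,
\qquad
J_c(\varepsilon;f):=\sup_{\cW_c(\mu,\nu)\le\varepsilon}\int f\,d\nu .
\end{equation*}
The premiums are $\Delta:=J-\int f\,d\mu$ and $\Delta_c:=J_c-\int f\,d\mu$. A \emph{convex loss} is a real-valued, convex, $\mu$-integrable function. For such a loss, $0\le\Delta_c\le\Delta\le\infty$.

\begin{definition}
The price of causality and the matching radius are, respectively,
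\begin{align*}
P(\varepsilon;\mu)&:=\inf\{C>0:\ \Delta(\varepsilon;f)\le C\Delta_c(\varepsilon;f)\text{ for every convex loss }f\},\\
R(\varepsilon;\mu)&:=\inf\{\varepsilon'>0:\ J(\varepsilon;f)\le J_c(\varepsilon';f)\text{ for every convex loss }f\}.
\end{align*}
\end{definition}

Thus $P$ is the largest factor by which causality can reduce a premium. The radius $R$ is what a causal ball needs in order to give all the protection of the classic ball.

\begin{lemma}\label{lem:PR}
We have $1\le P(\varepsilon;\mu)\le R(\varepsilon;\mu)/\varepsilon$. Moreover, $P(\varepsilon';\mu)\le(\varepsilon'/\varepsilon)P(\varepsilon;\mu)$ for $\varepsilon'\ge\varepsilon$.
\end{lemma}

It therefore suffices to prove upper bounds for $R$ and lower bounds for $P$.

\section{General reference measures}\label{sec:general}

\subsection{Domination in convex order}

Write $\nu\preceq\nu'$ if $\int f\,d\nu\le\int f\,d\nu'$ for every convex $f$. Define
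\begin{equation*}
V(\mu):=\E\big\|X-\E[X\mid X_1]\big\|^q,
\qquad
\Psi_q(\varepsilon,V):=\inf_{0<p<1}\Big\{\frac{\varepsilon}{p^{q-1}}+\frac{p^qV}{(1-p)^{q-1}}\Big\}.
\end{equation*}
For the quadratic Euclidean cost, $V(\mu)$ is the total variance that remains after the first date.

A small classic ball can contain measures that are far from $\mu$ in $\cW_c$. Our first result says that each of them is dominated by a measure that is close.

\begin{theorem}\label{thm:dom}
Suppose $\cW(\mu,\nu)\le\varepsilon$ and $p\in(0,1)$. There is a probability measure $\nu_p$ such that
\begin{equation*}
\nu\preceq\nu_p,
\qquad
\cW_c(\mu,\nu_p)\le\frac{\varepsilon}{p^{q-1}}+\frac{p^qV(\mu)}{(1-p)^{q-1}}.
\end{equation*}
Consequently, $\varepsilon P(\varepsilon;\mu)\le R(\varepsilon;\mu)\le\Psi_q(\varepsilon,V(\mu))$.
\end{theorem}

The causal perturbation begins with a coin toss. With probability $p$, it simulates a future, computes the anticipative displacement of the simulated path, and adds $1/p$ times that displacement to the real path. Otherwise, it dilates the real path about its conditional mean. The first branch loses the dependence between the path and its displacement. In convex order, the dilation in the second branch makes up for this loss.

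Although the construction ignores the loss and almost all features of $\mu$, it is optimal.

\begin{theorem}\label{thm:sharp}
Let $q>1$, $d=1$, and $c(x,y)=\sum_t|x_t-y_t|^q$. For all $\varepsilon,V>0$,
\begin{equation*}
\sup_\mu\ \varepsilon P(\varepsilon;\mu)=\max_\mu\ R(\varepsilon;\mu)=\Psi_q(\varepsilon,V),
\end{equation*}
where $\mu$ ranges over reference measures of any horizon with $V(\mu)=V$. The maximum is attained with $T=2$ by a measure with two atoms.
\end{theorem}

For $q>1$ and $\varepsilon\le V$, the ratio $\Psi_q(\varepsilon,V)/\varepsilon$ is of order $(V/\varepsilon)^{(q-1)/(2q-1)}$. When $q=2$ and $\varepsilon/V\to0$, the best $p$ is asymptotic to $(\varepsilon/(2V))^{1/3}$, and
\begin{equation}\label{eq:psi2}
\frac{\Psi_2(\varepsilon,V)}{\varepsilon}\sim3\Big(\frac{V}{4\varepsilon}\Big)^{1/3}.
\end{equation}
If $q=1$ or $V(\mu)=0$, then $\Psi_q=\varepsilon$ and $J=J_c$ for every convex loss. The first case recovers the observation in the Introduction. The second includes empirical measures whose paths have distinct initial values.

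Since $\nu_p$ does not depend on $f$, the comparison of radii extends beyond expectations. For example, the expected shortfall $\min_z\{z+\int(f-z)_+d\nu/(1-\alpha)\}$ of a convex loss is no larger under $\nu$ than under $\nu_p$.

\subsection{Compact domains}\label{sec:compact}

The statistical results of \citet{han2025} are set on a cube, where an amplified displacement may be infeasible. The exponent is unchanged if the reference measure stays away from the boundary. A weaker form of convexity then also gives a comparison.

\begin{theorem}\label{thm:cube}
Let the domain be $[a,b]^{d\times T}$ and $c(x,y)=\sum_{t,j}|x_{t,j}-y_{t,j}|^q$. Suppose $\mu$ is supported in $[a+\delta,b-\delta]^{d\times T}$ for some $\delta>0$. There is a constant $C=C(q,d,T,b-a,\delta)$ such that, for $\varepsilon\in(0,1]$ and continuous $f$,
\begin{enumerate}
\item $J(\varepsilon;f)\le J_c(C\varepsilon^{q/(2q-1)};f)$ if $f$ is convex;
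\item $J(\varepsilon;f)\le J_c(C\varepsilon^{1/q};f)$ if $f$ is convex in each coordinate separately.
\end{enumerate}
\end{theorem}

The terminal wealth $\prod_t(1+\alpha^\top y_t)$ is affine in each coordinate. Hence part 2 applies to the return and mean-variance objectives in \citet[Section 5]{han2025}.

\subsection{Two examples}

In both examples, $T=2$, the cost is $|x-y|^2$, $X_1=0$, and $X_2$ is uniform on $\{-1,1\}$. This is the standard reference measure for separating the classic and nested distances; see \citet[Example 2]{gao2024}.

\noindent{\bf Example 1.} Let $f(y)=|y_1+\beta y_2|$ with $\beta>0$. An anticipative perturbation moves both coordinates in the direction of $X_2$, so $\Delta(\varepsilon;f)=\sqrt{(1+\beta^2)\varepsilon}$. A causal move of the first coordinate to $z$ gains only $\E|z+\beta X_2|-\beta=(|z|-\beta)_+\le z^2/(4\beta)$. Therefore
\begin{equation*}
\Delta_c(\varepsilon';f)\le\beta\sqrt{\varepsilon'}+\varepsilon'/(4\beta).
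\end{equation*}
The ratio of the first-order slopes is at least $1/\beta$. With $\beta=\varepsilon^{1/6}$, matching the classic premium requires $\varepsilon'$ of order at least $\varepsilon^{2/3}$.

\noindent{\bf Example 2.} Convexity cannot be replaced by concavity. For $f(y)=-|y_1-\sqrt\varepsilon\,y_2|$, the choice $Y=(\sqrt\varepsilon X_2,X_2)$ gives $J(\varepsilon;f)=0$. A causal coupling of cost $\varepsilon'$ satisfies
\begin{equation*}
-\E f(Y)\ge\E|Y_1-\sqrt\varepsilon X_2|-\sqrt\varepsilon\,\E|Y_2-X_2|\ge\sqrt\varepsilon\,(1-\sqrt{\varepsilon'}).
\end{equation*}
A causal radius of at least one is needed, however small $\varepsilon$ is.

\section{Independent observations}\label{sec:iid}

In Example 1, the first observation is deterministic and all the randomness arrives at once. We now consider references whose randomness is spread evenly over time.

\begin{assumption}\label{assum:iid}
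The cost is $|x-y|^2$ and $\mu=\eta^{\otimes T}$. The law $\eta$ on $\R^d$ does not depend on $T$, satisfies $\int e^{s|x|}\eta(dx)<\infty$ for some $s>0$, and has total variance $v:=\operatorname{tr}\operatorname{Cov}(\eta)>0$.
\end{assumption}

\subsection{The cube-root law}

\begin{definition}
A bounded real random variable $\xi$ has a hard edge if, possibly after a change of sign, its essential supremum $x^*$ satisfies
\begin{equation*}
\limsup_{h\downarrow0}\ h^{-2}\,\p(\xi\ge x^*-h)=\infty.
\end{equation*}
\end{definition}

Finitely supported laws, uniform laws, and Gaussian laws conditioned on a bounded interval all have hard edges.

\begin{theorem}\label{thm:iid}
Suppose Assumption \ref{assum:iid} holds. Let $T\to\infty$, with $\varepsilon=\varepsilon_T\to\infty$ and $\varepsilon/T\to0$. Then
\begin{equation}\label{eq:iid}
(3-o(1))\Big(\frac{Tv}{16\varepsilon}\Big)^{1/3}
\le P(\varepsilon;\mu)\le\frac{R(\varepsilon;\mu)}{\varepsilon}
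\le(3+o(1))\Big(\frac{Tv}{4\varepsilon}\Big)^{1/3}.
\end{equation}
Both ends are attained:
\begin{enumerate}
\item if $\eta$ is Gaussian with covariance $\sigma^2I_d$, then $P$ and $R/\varepsilon$ are asymptotic to the left-hand side;
\item if every nonconstant coordinate of $\eta$ is bounded and has a hard edge, then $P$ and $R/\varepsilon$ are asymptotic to the right-hand side.
\end{enumerate}
\end{theorem}

The two coefficients of $(Tv/\varepsilon)^{1/3}$ are approximately $1.19$ and $1.89$. In particular, truncating a Gaussian law at any fixed level multiplies the asymptotic price by $4^{1/3}$. The convergence is not claimed to be uniform in $\eta$.

The order of growth persists when the radius is fixed.

\begin{corollary}\label{cor:fixed}
Under Assumption \ref{assum:iid}, for each fixed $\varepsilon>0$, both $P(\varepsilon;\eta^{\otimes T})$ and $R(\varepsilon;\eta^{\otimes T})$ lie between two positive multiples of $T^{1/3}$.
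\end{corollary}

\subsection{Losses from random codebooks}

The lower bounds rest on the following scalar construction. Let $\xi=(\xi_1,\ldots,\xi_T)$ have i.i.d.\ entries with mean zero, variance one, and an exponential moment. Call $Y$ \emph{non-anticipative} if $\xi$ and $Y$ are adapted to a filtration $(\cF_t)$ in which $\xi_{t}$ is independent of $\cF_{t-1}$.

\begin{lemma}\label{lem:code}
Fix $\kappa>1$, or $\kappa>1/4$ if $\xi_1$ is bounded and has a hard edge. Let $k=k_T\to0$ with $Tk^3\to\infty$. There are convex piecewise affine functions $F=F_T$ on $\R^T$ with the following properties.
\begin{enumerate}
\item With probability tending to one, there is a vector $A=A(\xi)$ such that
\begin{equation*}
|A|^2=(1+o(1))Tk,\qquad F(\xi+h)\ge\langle A,h\rangle-o(Tk^2)\quad\text{for all }h\in\R^T.
\end{equation*}
The error terms have deterministic bounds.
\item Uniformly over non-anticipative $Y$,
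\begin{equation*}
\E\Big(F(Y)-\frac12|Y-\xi|^2-\frac\kappa2Tk^2\Big)_+=O(1).
\end{equation*}
\end{enumerate}
\end{lemma}

Net of the penalty $|Y-\xi|^2/2$, an anticipative adversary gains about $Tk/2$ by moving along $A$. A causal adversary gains only $O(Tk^2)$. Informally, $F$ rewards correlation with the best word of a large codebook, and the identity of that word is not known until it is too late to move toward it. For $\kappa>1$, the words are vectors of small random signs.

For a hard edge, we add to each word a prefix with a few large entries. The prefix carries most of the norm, so it is valuable to the anticipative adversary. Since the observations are bounded, it contributes little to the correlation with $\xi$. It thus imitates the deterministic first coordinate of Example 1. Part 1 of Theorem \ref{thm:iid} shows that no such improvement is possible for Gaussian observations.

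\section{Conclusion}\label{sec:conclude}

For convex losses, a causal ball gives all the protection of a classic ball after an explicit enlargement of its radius. The enlargement is optimal, and for the quadratic cost its order is attained by ordinary i.i.d.\ models. Two questions remain. First, we do not know the constant in \eqref{eq:iid} for a general law $\eta$, or whether Gaussian laws are the only scalar minimizers. Second, the structural constraints in \citet{han2025} need not admit the dominating measure $\nu_p$. It would be useful to know which model classes allow a similar comparison.

\appendix

\section{Proofs of Sections \ref{sec:form} and \ref{sec:general}}

\begin{proof}[Proof of Lemma \ref{lem:PR}]
For a nonzero linear loss with dual norm $\|f\|_*$, both premiums equal $\|f\|_*\varepsilon^{1/q}$ and are attained by a constant shift. Hence $P\ge1$ and $R\ge\varepsilon$.

Mixing a coupling with the identity coupling preserves causality. It multiplies the cost and the gain by the same weight. Thus, for $\varepsilon'\ge\varepsilon$,
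\begin{equation*}
\Delta_c(\varepsilon';f)\le(\varepsilon'/\varepsilon)\Delta_c(\varepsilon;f),
\qquad
\Delta(\varepsilon';f)\le(\varepsilon'/\varepsilon)\Delta(\varepsilon;f).
\end{equation*}
The first inequality, applied with $\varepsilon'>R(\varepsilon;\mu)$, gives $P\le R/\varepsilon$. The second, together with $\Delta_c(\varepsilon;f)\le\Delta_c(\varepsilon';f)$, gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
Let $(X',Y')$ be an optimal coupling of $\mu$ and $\nu$, and put $U=Y'-X'$. Let $X\sim\mu$ satisfy $X_1=X'_1$ and be conditionally independent of $(X',U)$ given $X_1$. Write $\bar X=\E[X\mid X_1]$. With an independent Bernoulli variable $\zeta$ of mean $p$, define
\begin{equation}\label{eq:YZ}
Y=\begin{cases}X+U/p,&\zeta=1,\\ X+\frac{p}{1-p}(X-\bar X),&\zeta=0,\end{cases}
\qquad
Z=\begin{cases}X+U/p,&\zeta=1,\\ X'+\frac{p}{1-p}(X'-\bar X),&\zeta=0.\end{cases}
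\end{equation}
The pairs $(X,\bar X)$ and $(X',\bar X)$ have the same law. Hence $Y$ and $Z$ have a common law, which we call $\nu_p$.

The vector $Y_{1:t}$ is a function of $X_{1:t}$ and $(U,\zeta)$. The pair $(U,\zeta)$ is conditionally independent of $X$ given $X_1$, and so also given $X_{1:t}$. Therefore $(X,Y)$ is causal. Its cost is
\begin{equation*}
\E\|Y-X\|^q=p^{1-q}\,\E\|U\|^q+p^q(1-p)^{1-q}V(\mu).
\end{equation*}
Next,
\begin{equation*}
\E[Z\mid X',U]=(p\bar X+U)+(1-p)X'+p(X'-\bar X)=Y'.
\end{equation*}
Jensen's inequality gives $\nu\preceq\nu_p$. The bound on $R$ follows by taking the infimum over $p$, and the bound on $P$ follows from Lemma \ref{lem:PR}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Only the lower bounds remain. Rescaling paths multiplies $\varepsilon$, $V$, and $R$ by the same factor and leaves $P$ unchanged. It is therefore enough to keep $\rho=\varepsilon/V$ fixed.

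Let $q'=q/(q-1)$, and let $p\in(0,1)$ attain $\Psi_q(\rho,1)$. Set
\begin{equation*}
\beta=\Big(\frac p{1-p}\Big)^{q-1},\qquad\alpha=(q'\beta)^{1/q'},\qquad\ell=\beta+\beta^{q'}/q'.
\end{equation*}
The first-order condition for $p$ is $\rho p^{-q}=q'\beta+\beta^{q'}=\alpha^{q'}+\beta^{q'}$. Together with $(1-p)\beta^{q'}=p\beta$, it gives
\begin{equation}\label{eq:foc}
\rho^{1/q}(\alpha^{q'}+\beta^{q'})^{1/q'}-\frac{\beta^{q'}}{q'}
=\rho p^{1-q}-\frac{\beta^{q'}}{q'}
=\frac{\rho p^{1-q}+p\beta}{q}
=\frac{\Psi_q(\rho,1)}q.
\end{equation}

Take $T=2M$. Let $X_{2j-1}=0$, and let the $X_{2j}$ be independent uniform signs, so that $V(\mu)=M$. Define
\begin{equation*}
F(y)=\sum_{j=1}^M\big(|\alpha y_{2j-1}+\beta y_{2j}|-\ell\big).
\end{equation*}
Choose $e\in\R^2$ with $\ell^q$-norm one and $\alpha e_1+\beta e_2=(\alpha^{q'}+\beta^{q'})^{1/q'}$. Moving the $j$-th pair by $\rho^{1/q}X_{2j}e$ for every $j$ costs $M\rho$. By \eqref{eq:foc},
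\begin{equation}\label{eq:OTlow}
J(M\rho;F)\ge M\Psi_q(\rho,1)/q.
\end{equation}

Now let $(X,Y)$ be causal. We have
\begin{equation*}
|\alpha Y_{2j-1}+\beta X_{2j}|=\max\{\alpha|Y_{2j-1}|,\beta\}+D_j,
\quad
D_j:=X_{2j}\operatorname{sgn}(Y_{2j-1})\min\{\alpha|Y_{2j-1}|,\beta\}.
\end{equation*}
The $D_j$ are martingale differences bounded by $\beta$. Young's inequality gives
\begin{equation*}
\max\{\alpha|z|,\beta\}\le\beta+|z|^q/q,\qquad\beta|z|\le\beta^{q'}/q'+|z|^q/q.
\end{equation*}
Apply the first bound to $z=Y_{2j-1}$ and the second to $z=Y_{2j}-X_{2j}$. Then
\begin{equation}\label{eq:COTup}
F(Y)\le c(X,Y)/q+\sum_{j=1}^MD_j.
\end{equation}
For $M=1$, this yields $J_c(\varepsilon';F)\le\varepsilon'/q$. Comparing with \eqref{eq:OTlow}, we obtain $R(\rho;\mu)\ge\Psi_q(\rho,1)$.

For general $M$, the convex loss $F_+$ vanishes $\mu$-a.s. By \eqref{eq:COTup}, $J_c(M\rho;F_+)\le M\rho/q+\beta\sqrt M$. Hence
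\begin{equation*}
P(M\rho;\mu)\ge\frac{\Psi_q(\rho,1)}{\rho+q\beta/\sqrt M}.
\end{equation*}
Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Let $\bar c$ be the maximum of $c$ on the cube, and let $\TV(\nu_0,\nu')=\sup_B|\nu_0(B)-\nu'(B)|$. For probability measures on the cube,
\begin{equation}\label{eq:TV}
\cW_c(\mu,\nu')\le\cW_c(\mu,\nu_0)+2T\bar c\,\TV(\nu_0,\nu').
\end{equation}
This comes from the known comparison between total variation and its adapted version \citep{eckstein2024,acciaio2025}, whose proof we recall. Take a causal pair $(X,Z)$ with $Z\sim\nu_0$, and build $Y\sim\nu'$ one date at a time, using fresh randomness. While $Y_{1:t-1}=Z_{1:t-1}$, draw $Y_t$ given $Z_{1:t}$ from a maximal coupling of the two conditional laws. After a disagreement, draw it from the kernel of $\nu'$. The pair $(X,Y)$ is causal. The first disagreement occurs at date $t$ with probability at most
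\begin{equation*}
\int\TV\big(\nu_0(dz_t\mid z_{1:t-1}),\nu'(dz_t\mid z_{1:t-1})\big)\,\nu_0(dz_{1:t-1}).
\end{equation*}
This is the distance between $\nu_0(dz_{1:t})$ and $\nu_0(dz_{1:t-1})\nu'(dz_t\mid z_{1:t-1})$. Each of these measures is within $\TV(\nu_0,\nu')$ of $\nu'(dz_{1:t})$. Summing over $t$ proves \eqref{eq:TV}.

Let $\cW(\mu,\nu)\le\varepsilon$, and let $(X',X'+U)$ be an optimal coupling.

{\bf Part 1.} Put $p=\varepsilon^{1/(2q-1)}$, so that $\varepsilon p^{1-q}=p^q=\varepsilon^{q/(2q-1)}$. We may assume $p\le\delta/(2(b-a))$. Otherwise a large $C$ makes the causal radius exceed $\bar c$, and the causal ball contains every measure.

On $\{p\delta<|U|_\infty<\delta\}$, let $\tilde U$ equal $\delta U/|U|_\infty$ with conditional probability $|U|_\infty/\delta$, and zero otherwise. Elsewhere let $\tilde U=U$. Then $X'+\tilde U$ lies in the cube and $\E[\tilde U\mid X',U]=U$. The event $B=\{|\tilde U|_\infty\ge\delta\}$ satisfies
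\begin{equation*}
\p(B)\le\delta^{-1}\E\big[|U|_\infty\mathbf 1_{\{|U|_\infty>p\delta\}}\big]\le\delta^{-q}p^{1-q}\varepsilon.
\end{equation*}
Construct $Z$ as in \eqref{eq:YZ} with the displacement $\tilde U\mathbf 1_{B^c}=U\mathbf 1_{\{|U|_\infty\le p\delta\}}$, taking $X$ conditionally independent of $(X',U,\tilde U)$ given $X_1$. Both branches move each coordinate by at most $\delta$. Hence the law $\nu_0$ of $Z$ is carried by the cube, and $\cW_c(\mu,\nu_0)\le Cp^q$.

Let $Z'=Z$ on $B^c$ and $Z'=X'+\tilde U$ on $B$. Then $\E[Z'\mid X',U,\tilde U]=X'+\tilde U$, so the law $\nu'$ of $Z'$ satisfies $\nu\preceq\nu'$. Since $\TV(\nu_0,\nu')\le\p(B)$, the claim follows from \eqref{eq:TV}.

{\bf Part 2.} Define a new $\tilde U$ entry by entry. Conditionally independently, replace each entry $U_i$ with $|U_i|<\delta$ by $\delta\operatorname{sgn}(U_i)$ with probability $|U_i|/\delta$, and by zero otherwise. Keep the other entries. Then $X'+\tilde U$ lies in the cube. Jensen's inequality, applied to one coordinate at a time, gives $\E f(X'+\tilde U)\ge\E f(X'+U)$. Moreover,
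\begin{equation*}
\p(\tilde U\ne0)\le\sum_i\E|U_i|/\delta\le dT\varepsilon^{1/q}/\delta.
\end{equation*}
Apply \eqref{eq:TV} with $\nu_0=\mu$.
\end{proof}

\section{Proofs of Section \ref{sec:iid}}

\subsection{A one-period estimate}

Let $\xi_1$ be as in Lemma \ref{lem:code}, and let $u>0$ be small. The function $\vartheta\mapsto\E\tanh(u(\xi_1-\vartheta))$ is continuous and strictly decreasing. It equals $-u\vartheta+O(u^3)$ uniformly for $|\vartheta|\le1$, so it has a unique zero $\vartheta_u=O(u^2)$. With $Z=\xi_1-\vartheta_u$ and $\chi=\tanh(uZ)$, we have
\begin{equation}\label{eq:moments}
\E\chi=0,\qquad\E\chi^2=u^2+O(u^4),\qquad\E|\chi|^3=O(u^3),\qquad\E[Z\chi]=u+O(u^3).
\end{equation}
Fix $\tau>1$ and put $\beta=u/\tau$. For $m\in[-1,1]$, define
\begin{equation*}
g_m(x)=\log(\cosh x+m\sinh x),\qquad
\phi(m,z)=\sup_{h\in\R}\Big\{\frac{g_m(u(z+h))}{\tau}-\frac{h^2}2\Big\}.
\end{equation*}

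\begin{lemma}\label{lem:step}
There are constants $c_0,C>0$ such that, for small $u$ and uniformly in $m\in[-1,1]$,
\begin{align}
\E\phi(m,Z)&\le\tau^{-1}\E\log\cosh(uZ)+\big(\tfrac12+Cu\big)u^2\beta^2-c_0u^2m^2,\label{eq:drift}\\
|\phi(m,z)|&\le Cu\min\big\{1+|z|,\ (|m|+u)(1+z^2)\big\}.\label{eq:size}
\end{align}
\end{lemma}

\begin{proof}
Differentiation gives $g_m(0)=0$, $g'_m(0)=m$, and
\begin{equation}\label{eq:g2}
g_m''(x)=1-g_m'(x)^2=\frac{(1-m^2)(1-\tanh^2x)}{(1+m\tanh x)^2}\in[0,1].
\end{equation}
By Taylor's formula, when $u\beta<1$,
\begin{equation}\label{eq:taylor}
0\le\phi(m,z)-\frac{g_m(uz)}\tau\le\frac{\beta^2g_m'(uz)^2}{2(1-u\beta)}.
\end{equation}
Since $|g'_m|\le1$ and $|g_m(x)|\le\min\{|x|,|mx|+x^2/2\}$, this proves \eqref{eq:size}.

We have $g_m(uZ)=\log\cosh(uZ)+\log(1+m\chi)$. The inequality $\log(1+x)\le x-x^2/2+x^3/3$ and \eqref{eq:moments} yield
\begin{equation*}
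\E g_m(uZ)\le\E\log\cosh(uZ)-\big(\tfrac12-Cu\big)u^2m^2.
\end{equation*}
By \eqref{eq:g2} and $(1+x)^{-2}\ge1-2x$,
\begin{equation*}
\E g_m'(uZ)^2\le1-(1-m^2)\big(1-\E\chi^2+2m\E\chi^3\big)\le m^2+u^2+Cu^3.
\end{equation*}
Insert both estimates in \eqref{eq:taylor}. The coefficient of $u^2m^2$ is $-1/(2\tau)+1/(2\tau^2)+O(u)$, which is negative and bounded away from zero for small $u$. This proves \eqref{eq:drift}.
\end{proof}

\subsection{Construction of the losses}

\begin{proof}[Proof of Lemma \ref{lem:code}]
We treat the general case and the hard-edge case together. Fix $\delta\in(0,1/10)$. Constants may depend on $\delta$ and the law of $\xi_1$, but not on $T$ or $Y$. Throughout, $T$ is sufficiently large.

{\bf Step 1: Parameters.} We keep the notation $\beta=u/\tau$. In the general case, set
\begin{equation*}
T_1=0,\qquad\tau=1+\delta,\qquad\beta^2=k.
\end{equation*}
In the hard-edge case, set
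\begin{equation*}
T_1=\lfloor\delta T\rfloor,\qquad\tau=1/\delta,\qquad(2-7\delta-\delta^2)\,u\beta=k.
\end{equation*}
In both cases $u^2$ is a constant multiple of $k$. Thus $u\to0$ and $Tu^6\to\infty$, and we can choose $\omega=\omega_T\to\infty$ with
\begin{equation*}
u\sqrt T=o(\omega),\qquad\omega=o(Tu^4).
\end{equation*}

The hard-edge case needs two more parameters. By symmetry, assume that the edge is on the right, and let $|\xi_1|\le B$. For $s>0$,
\begin{equation*}
\frac{\E e^{2s\xi_1}}{(\E e^{s\xi_1})^2}\le\frac{e^{sx^*}}{\E e^{s\xi_1}}\le\frac e{\p(\xi_1\ge x^*-1/s)}.
\end{equation*}
The last expression is $o(s^2)$ along a sequence $s\to\infty$. We can therefore fix $K\ge B/\delta$, independent of $T$, and then define $p_0=O(u^2)$, so that
\begin{equation}\label{eq:K}
\E e^{2\tau K\xi_1}\le\delta^2K^2(\E e^{\tau K\xi_1})^2,
\qquad
\delta K^2p_0\,\E e^{\tau K\xi_1}=(2-8\delta)u\beta.
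\end{equation}

Let $Q_0$ be the law of a word $a\in\R^T$ with the following independent entries. For $t\le T_1$, $a_t$ equals $K$ with probability $p_0$ and zero otherwise. For $t>T_1$, it is uniform on $\{-\beta,\beta\}$. Let $\vartheta\in\R^T$ have entries zero up to $T_1$ and $\vartheta_u$ afterwards, and now write $Z=\xi-\vartheta\in\R^T$. Define
\begin{equation*}
\psi_t(z)=\log\E_{Q_0}e^{\tau a_tz},\qquad
Q(a\mid Z)=Q_0(a)\exp\Big(\tau\langle a,Z\rangle-\sum_t\psi_t(Z_t)\Big).
\end{equation*}
Under the joint law in which $a\sim Q(\cdot\mid Z)$, set
\begin{equation*}
S=\E\langle a,Z\rangle,\qquad G=\E|a|^2,\qquad\Lambda=\sum_t\E\psi_t(Z_t).
\end{equation*}
In the general case, $G=Tk$. In the hard-edge case, $Q(a_t=K\mid Z)=(1+o(1))p_0e^{\tau K\xi_t}$ uniformly for $t\le T_1$, and $\beta^2=\delta u\beta$. By \eqref{eq:K},
\begin{equation}\label{eq:G}
G\sim\big(2-8\delta+\delta(1-\delta)\big)Tu\beta=Tk.
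\end{equation}
Also, $\E[a_tZ_t]\ge0$ for $t\le T_1$, since $\xi_t$ is centered and $Q(a_t=K\mid Z)$ increases with $\xi_t$. For $t>T_1$, we have $\E[a_t\mid Z]=\beta\tanh(uZ_t)$. By \eqref{eq:moments},
\begin{equation}\label{eq:S}
S\ge(1-\delta-o(1))Tu\beta.
\end{equation}

{\bf Step 2: The codebook.} Draw independent words $a^1,\ldots,a^N$ from $Q_0$, independently of $\xi$, where
\begin{equation*}
N=\big\lceil\exp\big(\tau S-\Lambda+(\tau+2)\omega\big)\big\rceil.
\end{equation*}
Note that $\tau S-\Lambda\ge0$, since it is an expected relative entropy. Let $\cT(Z)$ be the set of words $a$ such that
\begin{equation*}
|\langle a,Z\rangle-S|\le\omega,\qquad\big||a|^2-G\big|\le\omega,\qquad\Big|\sum_t\psi_t(Z_t)-\Lambda\Big|\le\omega.
\end{equation*}
Under the joint law of Step 1, each of the three sums has independent terms with second moments $O(u^2)$. By Chebyshev's inequality, $\E\,Q(\cT(Z)\mid Z)\to1$. Hence $Q(\cT(Z)\mid Z)\ge1/2$ with probability tending to one. On this event,
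\begin{equation*}
Q_0(\cT(Z))\ge\tfrac12\exp\big(-\tau S+\Lambda-(\tau+1)\omega\big),
\end{equation*}
and the codebook misses $\cT(Z)$ with conditional probability at most $\exp(-e^\omega/2)$. By Fubini's theorem and Markov's inequality, a set of codebooks of probability tending to one satisfies
\begin{equation}\label{eq:cover}
\p_\xi\big(a^i\in\cT(Z)\text{ for some }i\big)\ge1-o(1).
\end{equation}

In the hard-edge case, we also need a list-decoding bound:
\begin{equation}\label{eq:list}
\#\{i:a^i_{1:T_1}\in H\}\le2N\,Q_0(a_{1:T_1}\in H)+T^3
\quad\text{for every closed half-space }H\subset\R^{T_1}.
\end{equation}
A binomial variable $L$ satisfies $\E e^L\le e^{2\E L}$, so the inequality fails for a given $H$ with probability at most $e^{-T^3}$. Half-spaces have VC dimension $T_1+1$. By Sauer's lemma, they cut out at most $(2^{T_1}+1)^{T_1+1}\le e^{T^2}$ subsets of $\{0,K\}^{T_1}$. Thus \eqref{eq:list} also holds with probability tending to one.

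Fix a deterministic codebook with these properties, and define
\begin{equation*}
I=\{i:|a^i|^2\le G+\omega\},\qquad F(y)=\max_{i\in I}\ \langle a^i,y-\vartheta\rangle-S.
\end{equation*}
On the event in \eqref{eq:cover}, let $A$ be the first word in $\cT(Z)$. Its index belongs to $I$, and $F(\xi+h)\ge\langle A,h\rangle-\omega$. Since $\big||A|^2-G\big|\le\omega=o(Tk^2)$, property 1 follows.

{\bf Step 3: Splitting the codebook.} Let $Y$ be non-anticipative. In the general case, put $I'=I$ and $I''=\emptyset$. In the hard-edge case, rank the indices in $I$ by their scores $\langle a^i_{1:T_1},Y_{1:T_1}\rangle$, breaking ties by index. Let $I''$ consist of the $T^3$ highest, or all of $I$ if there are fewer, and let $I'=I\setminus I''$. Both sets are $\cF_{T_1}$-measurable.

We control $I'$ by the exponential-weights potential of online learning \citep{cesa2006},
\begin{equation*}
W_t=\sum_{i\in I'}\exp\big(\tau\langle a^i_{1:t},Y_{1:t}-\vartheta_{1:t}\rangle\big),\qquad T_1\le t\le T.
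\end{equation*}
In the hard-edge case, \eqref{eq:list} shows that at most $2NQ_0(\langle a_{1:T_1},Y_{1:T_1}\rangle\ge s)$ indices in $I'$ have score at least $s$. Integrating against $\tau e^{\tau s}ds$ gives
\begin{equation}\label{eq:W}
W_{T_1}\le2N\exp\Big(\sum_{t\le T_1}\psi_t(Y_t)\Big).
\end{equation}
In the general case, \eqref{eq:W} is trivial.

{\bf Step 4: The words in $I'$.} For $t>T_1$, let $m_t\in[-1,1]$ be the average of $a^i_t/\beta$ over $I'$, weighted by the summands of $W_{t-1}$. Set $m_t=0$ if $I'$ is empty or $t\le T_1$. Then $m_t$ is $\cF_{t-1}$-measurable, and
\begin{equation*}
W_t=W_{t-1}\exp g_{m_t}\big(u(Y_t-\vartheta_u)\big),\qquad t>T_1.
\end{equation*}
Put $\phi_t=\phi(m_t,Z_t)$ for $t>T_1$, and $\phi_t=\sup_h\{\psi_t(\xi_t+h)/\tau-h^2/2\}$ for $t\le T_1$. Bounding the maximum by $\tau^{-1}\log W_T$ and using \eqref{eq:W}, we get
\begin{equation}\label{eq:pot}
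\max_{i\in I'}\ \langle a^i,Y-\vartheta\rangle-\frac12|Y-\xi|^2\le\frac{\log(2N)}\tau+\sum_{t=1}^T\phi_t.
\end{equation}

Consider $t\le T_1$. We have
\begin{equation*}
0\le\psi_t'(z)/\tau\le\min\{K,\ Kp_0e^{\tau Kz}/(1-p_0)\}.
\end{equation*}
A maximizer in the definition of $\phi_t$ satisfies $h=\psi'_t(\xi_t+h)/\tau$. Hence $0\le h\le K$, and then $h=O(p_0)$ because $\xi_t$ is bounded. On $[\xi_t,\xi_t+h]$, the slope of $\psi_t/\tau$ is therefore at most $(1+o(1))Kp_0e^{\tau K\xi_t}$. It follows that
\begin{equation*}
0\le\phi_t-\psi_t(\xi_t)/\tau\le\tfrac12(1+o(1))K^2p_0^2e^{2\tau K\xi_t}.
\end{equation*}
In particular, $|\phi_t|=O(u^2)$. By \eqref{eq:K}, $K^2p_0^2\,\E e^{2\tau K\xi_t}\le(2-8\delta)^2u^2\beta^2$, so
\begin{equation}\label{eq:prefix}
\E\phi_t\le\E\psi_t(Z_t)/\tau+2u^2\beta^2,\qquad t\le T_1.
\end{equation}

Define $D_t=\phi_t-\E\psi_t(Z_t)/\tau-b_tu^2\beta^2$, where $b_t=3$ for $t\le T_1$ and $b_t=\frac12+\delta$ afterwards. Recall that $\xi_t$ is independent of $\cF_{t-1}$ and that $\psi_t(z)=\log\cosh(uz)$ for $t>T_1$. By \eqref{eq:drift} and \eqref{eq:prefix}, there is $c_1>0$ with
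\begin{equation*}
\E[D_t\mid\cF_{t-1}]\le-c_1u^2(m_t^2+u^2).
\end{equation*}
Since $D_t-\phi_t=O(u^2)$, the bound \eqref{eq:size} and the exponential moment of $\xi_1$ give
\begin{equation*}
\E[D_t^2e^{|D_t|}\mid\cF_{t-1}]\le Cu^2(m_t^2+u^2).
\end{equation*}
Now $e^x\le1+x+x^2e^{|x|}$. With $\theta=\min\{1,c_1/C\}$, we obtain $\E[e^{\theta D_t}\mid\cF_{t-1}]\le1$. Therefore
\begin{equation}\label{eq:super}
\E\Big(\sum_tD_t\Big)_+\le\theta^{-1}\,\E\exp\Big(\theta\sum_tD_t\Big)\le\theta^{-1}.
\end{equation}
Finally, $\log(2N)=\tau S-\Lambda+O(\omega)$, $\sum_tb_t\le(\frac12+4\delta)T$, and $\omega=o(Tu^2\beta^2)$. Thus \eqref{eq:pot} becomes
\begin{equation}\label{eq:bulk}
\max_{i\in I'}\ \langle a^i,Y-\vartheta\rangle-S-\frac12|Y-\xi|^2\le\big(\tfrac12+5\delta\big)Tu^2\beta^2+\sum_tD_t.
\end{equation}

{\bf Step 5: The words in $I''$.} This step concerns only the hard-edge case. For $i\in I$ and $t\le T_1$, we have $a_t^i\xi_t\le(B/K)(a^i_t)^2\le\delta(a^i_t)^2$. Completing the square gives
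\begin{align*}
\langle a^i,Y-\vartheta\rangle-S-\tfrac12|Y-\xi|^2
&\le\langle a^i,Z\rangle+\tfrac12|a^i|^2-S\\
&\le\big(\tfrac12+\delta\big)(G+\omega)+T\beta|\vartheta_u|-S+\sum_{t>T_1}a^i_t\xi_t\\
&\le-\frac\delta4Tu\beta+\sum_{t>T_1}a^i_t\xi_t.
\end{align*}
The last line uses \eqref{eq:G}, \eqref{eq:S}, $\vartheta_u=O(u^2)$, and $(\frac12+\delta)(2-7\delta-\delta^2)\le1-\frac32\delta$.

The variables $(\xi_t)_{t>T_1}$ are independent of $I''$. By Hoeffding's inequality, the last line is positive with conditional probability at most $\exp(-\delta^2Tu^2/(32B^2))$ for each $i\in I''$. It never exceeds $T\beta B$. Since $Tu^2\ge T^{2/3}$,
\begin{equation}\label{eq:top}
\E\Big(\max_{i\in I''}\ \langle a^i,Y-\vartheta\rangle-S-\frac12|Y-\xi|^2\Big)_+
\le T^4\beta B\,e^{-\delta^2Tu^2/(32B^2)}\longrightarrow0.
\end{equation}

By \eqref{eq:super}, \eqref{eq:bulk}, and \eqref{eq:top}, property 2 holds whenever $\kappa\ge(1+10\delta)(u\beta/k)^2$. The ratio $u\beta/k$ equals $1+\delta$ in the general case and $(2-7\delta-\delta^2)^{-1}$ in the hard-edge case. Taking $\delta$ small completes the proof.
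\end{proof}

\subsection{Proofs of the cube-root law}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
{\bf Step 1: The general upper bound.} Here $V(\mu)=(T-1)v$. The last two inequalities in \eqref{eq:iid} follow from Theorem \ref{thm:dom} and \eqref{eq:psi2}.

{\bf Step 2: The lower bounds.} By translation, assume that $\eta$ is centered. Fix $\kappa>1$, or $\kappa>1/4$ under the hypothesis of part 2. Choose $k$ by
\begin{equation*}
k^3=\frac{\varepsilon}{4\kappa^2Tv}.
\end{equation*}
Then $k\to0$ and $Tk^3\to\infty$. Let $y^j\in\R^T$ be the $j$-th coordinate of a path $y$, and let $\sigma_j^2$ be the variance of that coordinate under $\eta$. For each $j$ with $\sigma_j>0$, apply Lemma \ref{lem:code} to $X^j/\sigma_j$ to obtain $F^j$ and $A^j$. Define the convex loss
\begin{equation*}
f(y)=\Big(\sum_{j:\sigma_j>0}\sigma_j^2\Big[F^j(y^j/\sigma_j)-\frac\kappa2Tk^2\Big]\Big)_+.
\end{equation*}

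If $(X,Y)$ is causal, each $Y^j/\sigma_j$ is non-anticipative in the filtration generated by $(X,Y)$. Property 2 gives $\E f(Y)\le\frac12\E|Y-X|^2+O(1)$. Hence
\begin{equation*}
0\le\int f\,d\mu=O(1),\qquad\Delta_c(\varepsilon;f)\le\varepsilon/2+O(1).
\end{equation*}

With probability tending to one, all the vectors $A^j$ exist. On this event, $\hat A=(\sigma_jA^j)_j$ satisfies $|\hat A|^2=(1+o(1))Tvk$, and we set $Y=X+\sqrt\varepsilon\,\hat A/|\hat A|$. Otherwise set $Y=X$. The cost is at most $\varepsilon$. Our choice of $k$ gives $\sqrt{\varepsilon Tvk}=2\kappa Tvk^2$. By property 1 and $f\ge0$,
\begin{equation*}
J(\varepsilon;f)\ge(1-o(1))\Big(\sqrt{\varepsilon Tvk}-\frac\kappa2Tvk^2\Big)=(1-o(1))\,\frac32\kappa Tvk^2.
\end{equation*}
Since $\varepsilon\to\infty$ and $Tk^2\to\infty$, we conclude that
\begin{equation*}
P(\varepsilon;\mu)\ge(1-o(1))\frac{3\kappa Tvk^2}{\varepsilon}=(3-o(1))\Big(\frac{Tv}{16\kappa\varepsilon}\Big)^{1/3}.
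\end{equation*}
Letting $\kappa\downarrow1$ proves the first inequality in \eqref{eq:iid}. Letting $\kappa\downarrow1/4$ proves part 2.

{\bf Step 3: The Gaussian upper bound.} By translation and scaling, let $\mu=N(0,I_n)$ with $n=dT$, and put $\rho=\varepsilon/n$. Write $H$ for relative entropy. \citet{talagrand1996} proved that the monotone coupling of $N(0,1)$ with a law $\lambda$ on $\R$ has quadratic cost at most $2H(\lambda\mid N(0,1))$. Apply this to the successive conditional laws of a measure $\lambda$ on $\R^n$, with the coordinates in chronological order. The chain rule for entropy gives a causal coupling of $\mu$ and $\lambda$ with cost at most $2H(\lambda\mid\mu)$. This causal form of the inequality is known; see \citet{beigi2025}, and \citet{backhoff2017} for related bounds.

Suppose $\cW(\mu,\nu)\le\varepsilon$. For $s>0$, let $\nu'=\nu*N(0,sI_n)$ and $r=\sqrt{1+s}$. Then $\nu\preceq\nu'$. Joint convexity of relative entropy, applied along an optimal coupling, gives the standard smoothing bound \citep{bobkov2001}
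\begin{equation*}
H\big(\nu'\mid N(0,r^2I_n)\big)\le\varepsilon/(2s).
\end{equation*}
Hence there is a causal pair $X\sim\mu$, $Y\sim\nu'$ with $\E|Y/r-X|^2\le n\rho/s$. By the triangle inequality in $L^2$,
\begin{equation*}
\E|Y|^2\le n(1+\sqrt\rho)^2+ns=n(r^2+2\sqrt\rho+\rho).
\end{equation*}
Use the identity
\begin{equation*}
|Y-X|^2=r\,|Y/r-X|^2+(r-1)\big(|Y|^2/r-|X|^2\big)
\end{equation*}
and $0\le r-1\le s/2$. We obtain
\begin{equation*}
\frac{\cW_c(\mu,\nu')}n\le\frac\rho s+\frac{s^2}4+\frac\rho2+s\Big(\sqrt\rho+\frac\rho2\Big).
\end{equation*}
For $s=(2\rho)^{1/3}$, the right-hand side is $3\cdot16^{-1/3}\rho^{2/3}+O(\rho^{5/6})$ as $\rho\to0$. Therefore $R(\varepsilon;\mu)/\varepsilon\le(3+o(1))(n/(16\varepsilon))^{1/3}$. Since $n=Tv$, this proves part 1.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
The upper bounds follow from Theorem \ref{thm:dom}. By Lemma \ref{lem:PR}, it remains to show that $r_T:=T^{-1/3}P(\varepsilon;\eta^{\otimes T})$ is bounded away from zero.

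Suppose $r_T\to0$ along a subsequence, and take $\varepsilon_T=r_T^{-1/2}$ along it. Then $\varepsilon_T\to\infty$, and $\varepsilon_T\le T^{1/6}$ because $P\ge1$. Lemma \ref{lem:PR} and Theorem \ref{thm:iid} give, for large $T$ in the subsequence,
\begin{equation*}
r_T\ge\frac{\varepsilon}{\varepsilon_T}\,T^{-1/3}P(\varepsilon_T;\eta^{\otimes T})
\ge\varepsilon v^{1/3}\varepsilon_T^{-4/3}=\varepsilon v^{1/3}r_T^{2/3}.
\end{equation*}
This contradicts $r_T\to0$.
\end{proof}

\end{document}
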